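\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\Delta}
\newcommand{\G}{\Gamma}
\newcommand{\rul}{\leftarrow}
\newcommand{\At}{\mathit{At}}
\newcommand{\ST}{\mathit{ST}}
\newcommand{\TP}{\mathsf{T}}
\newcommand{\Halt}{\mathit{Halt}}
\newcommand{\Lost}{\mathit{Lost}}
\newcommand{\Fits}{\mathit{Fits}}
\newcommand{\Clash}{\mathit{Clash}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\mathrel{\varepsilon}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\defin}[1]{\left\{\begin{array}{l}#1\end{array}\right\}}

\title{The Scope of ID-Logic as a Logic of Iterated Induction}
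\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denecker and Ternovska introduced ID-logic to formalise iterated induction without an explicit level mapping. We ask whether it can express all iterated inductive definitions. These are the first-order rule sets whose atoms can be arranged in well-ordered levels so that each level is, semantically, a monotone induction on top of the earlier ones. ID-logic may give such a rule set no model as it stands.

Our main result is a computable translation of rule sets into ID-logic definitions with auxiliary predicates. It makes no use of the levels. The translated definition is total and defines the intended relations in every countable structure with lists in which the rule set is an iterated inductive definition. If the rule set is one in all models of a countable FO(ID)-theory with lists, then the translation is correct in all these models, of any cardinality.

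Some such hypotheses are necessary. For infinite $\lambda$, ID-logic definitions express all iterated inductive definitions over $(V_\lambda,\in)$ if and only if $\lambda$ is a limit ordinal of cofinality $\omega$. There is a rule set that is a two-level iterated inductive definition in every structure and yet goes beyond least fixpoint logic on finite structures. Propositional iterated inductive definitions, given without their levels, can be evaluated in randomised polynomial time if and only if $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction}

Mathematics uses several principles of inductive definition. In a monotone induction, rules are applied in any order until nothing new appears. In an induction over a well-founded order, rules may refer to the absence of elements, and the order says when a rule may be applied. Iterated induction combines the two. The atoms to be defined are arranged in well-ordered levels, and each level is built by a monotone induction that may refer freely to the completed levels. The classical theories of this principle write the levels into the definition \cite{Fef70,BFPS81}.

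Denecker and Ternovska \cite{DT} proposed to leave them out. In their ID-logic, a definition is just a set of first-order rules, interpreted by the well-founded semantics \cite{VRS91}. Two claims motivate this design. One is that the level mapping is redundant, because the rules already contain it. The other is that the resulting logic stands to iterated induction as least fixpoint logic stands to positive induction. They proved correctness for finite sequences of positive definitions and for definitions with a strict reduction relation. Coverage of iterated induction remains a main justification of the logic \cite{VdED26}.

The general principle was later given a formal definition by Denecker and Vennekens \cite{DV14}; see also \cite{DBV17}. There, dependency and monotonicity are properties of the operator of a rule set and need not be visible in its syntax. Consider
\[
\D_0:=\defin{P\rul P\lor\neg P\lor Q,\\ Q\rul Q\lor\neg P}.
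\]
The first body is always true, so $P$ forms a level of its own. Once $P$ is fixed, the second rule is a monotone induction that derives nothing. Thus $\D_0$ is an iterated inductive definition of the set $\{P\}$. Plain iteration of the rules gives $\{P,Q\}$, and ID-logic gives no model at all.

One can repair $\D_0$ by hand, because its levels are evident. In general they are not. They vary with the structure, there may be transfinitely many, and it is a second-order statement that a given assignment of levels is correct. The question is whether the definition construct of ID-logic is nevertheless strong enough for the principle it was designed for. We prove the following.

\begin{itemize}
\item Every rule set can be translated effectively, without knowledge of its levels, into an ID-logic definition with auxiliary predicates. The translation is total and correct in every countable structure with lists in which the rule set is an iterated inductive definition. It is total and correct in all models of a countable FO(ID)-theory with lists, provided that the rule set is an iterated inductive definition in all of them (Theorem~\ref{thm:translation}).

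\item Over an infinite level $V_\lambda$ of the cumulative hierarchy, ID-logic definitions express all iterated inductive definitions exactly when $\lambda$ is a limit ordinal of cofinality $\omega$ (Theorem~\ref{thm:dichotomy}). So they do over the universe of arithmetic, $V_\omega$, and they do not over the universe of analysis, $V_{\omega+1}$.

\item Without lists, the translation is impossible even for one fixed rule set that is a two-level iterated inductive definition in every structure (Theorem~\ref{thm:finite}). Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time semantics is correct for all propositional iterated inductive definitions (Theorem~\ref{thm:complexity}).
\end{itemize}

The first of these is the main result. It is an expressive completeness theorem for the standard well-founded semantics, and it covers the natural numbers and countable term algebras with lists. The other results mark its limits. They contradict no theorem of \cite{DT}, but they show that the level mapping is redundant only in a weak sense. The rules always determine the defined set, while a fixpoint construction cannot always recover it.

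Section~\ref{sec:study} reviews earlier work and outlines the method, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:halting} shows that ID-logic can run a class of non-monotone processes, including all first-order inflationary inductions, in every structure. Section~\ref{sec:translation} proves the main result, and Section~\ref{sec:limits} establishes its limits.

\section{Formal Study of Iterated Induction}\label{sec:study}

\subsection{Induction without Levels.}
The thesis that the well-founded semantics formalises iterated induction is due to Denecker \cite{Den98}. The correctness theorems of \cite{DT} apply when the dependencies remain visible after positive and negative occurrences of defined predicates have been separated. This separation is what destroys the tautology in $\D_0$.

For the general notion, the defined set is known to be independent of the choice of levels \cite{DV14,DBV17}. Two constructions reach it without them. One is safe induction \cite{DBV17,BVD17}, which derives an atom only if it stays derivable in every continuation of the process. The other is the ultimate variant of the well-founded semantics \cite{DMT04,DV14}, which evaluates a rule body in all completions of a partial interpretation. Both put second-order quantifiers into the semantics. Our question is whether the ordinary semantics of ID-logic is enough.

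\subsection{Comparison of Stages.}
Our method descends from the stage comparison theorem of Moschovakis \cite{Mos74}. On the natural numbers, Grilliot showed that non-monotone $\Sigma^1_1$ inductions reduce to monotone ones, and Harrington and Kechris generalised this \cite{HK76}. Gurevich and Shelah \cite{GS86} and Leivant \cite{Lei90} reduced inflationary to least fixpoints on finite structures, and Kreutzer \cite{Kre04} did so on all structures. We take from these papers the idea of reading the positive and the negative occurrences of a predicate from different parts of a stage comparison relation. We need a stronger conclusion, namely a single unnested rule set that is \emph{total}.

\subsection{A Preview of the Translation.}
On the natural numbers, an existential second-order quantifier can be traded for a greatest fixpoint. It is tempting to make this substitution in the ultimate well-founded construction. There, however, the quantifier sits inside the least fixpoint that computes an upper bound, which itself sits inside the outer iteration. The result has three alternating fixpoints, and the semantics of ID-logic has only two.

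We therefore use a different construction. It keeps a lower and an upper bound on the defined set, and it collects \emph{certificates} stating that the body of an atom is monotone between the two bounds. Only certified atoms are ever decided. A certificate stays valid when the bounds improve. Hence the search for certificates never has to restart, and it can run alongside the main process instead of inside it. This saves one alternation. The levels are used only to prove that the construction is correct and does not get stuck.

\section{Preliminaries}\label{sec:prelim}

\subsection{Preliminaries from ID-Logic}

We work in ZFC and follow \cite{DT}. A \emph{definition} $\D$ is a finite set of rules $\forall\bar x\,(P(\bar t)\rul\varphi)$ with first-order bodies $\varphi$. We omit the leading quantifiers. The predicates in the heads are \emph{defined}, and the other symbols are \emph{open}. A \emph{context} is a structure $O$ that interprets the open symbols and none of the defined ones. Its domain is denoted by $A$. The set of domain atoms $P[\bar a]$ with $P$ defined is denoted by $\At$. Subsets of $\At$ are identified with interpretations of the defined predicates.

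For $X\subseteq\At$, let $\G(X)$ be the set of heads of the rule instances whose bodies hold in $X$. Define $\TP(I,J)$ in the same way, but read positive occurrences of defined predicates in $I$ and negative occurrences in $J$. Then $\TP$ is monotone in $I$ and anti-monotone in $J$. Let $\ST(J)$ be the least fixpoint of $\TP(\cdot,J)$, which is also its least pre-fixpoint. A pair $(I,J)$ \emph{oscillates} if $I=\ST(J)$ and $J=\ST(I)$.

The \emph{well-founded pair} $(I,J)$ consists of the least and the greatest fixpoint of $\ST^2$. It oscillates, it satisfies $I\subseteq J$, and both components of any oscillating pair lie between $I$ and $J$. The definition is \emph{total} in $O$ if $I=J$, and then its \emph{model} $O^\D$ is the expansion of $O$ by $I$. A definition is \emph{positive} if no defined predicate occurs negatively in a body. A positive definition is total, and its model is the least fixpoint of $\G$. The following stacking property is standard.

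\begin{proposition}\label{prop:stack}
Suppose that no defined predicate of $\Sigma$ occurs in $\Theta$. If $\Theta$ is total in $O$ and $\Sigma$ is total in $O^\Theta$, then $\Theta\cup\Sigma$ is total in $O$, with model $(O^\Theta)^\Sigma$.
\end{proposition}

\begin{proof}
Take the well-founded pair of the union. Its restriction to the predicates defined by $\Theta$ oscillates for $\Theta$, so both components of this restriction are given by $O^\Theta$. Its restriction to the predicates defined by $\Sigma$ then oscillates for $\Sigma$ in $O^\Theta$, so both components are given by $(O^\Theta)^\Sigma$.
\end{proof}

The logic FO(ID) extends first-order logic by allowing definitions as formulas. A definition holds in a structure if that structure is its model. We use three known facts about least fixpoint logic FO(LFP).

\begin{itemize}
\item[(F1)] Both components of the well-founded pair of a definition are FO(LFP)-definable, uniformly in the context. Hence FO(ID) is contained in FO(LFP) \cite{VG93,HDD10}.
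\item[(F2)] Every satisfiable countable FO(LFP)-theory has a countable model. See \cite{Gra02} for sentences. For a theory, collapse a countable elementary submodel of a large $H_\theta$ that contains a model, and use the absoluteness of fixpoints for transitive models.
\item[(F3)] For every FO(LFP)-sentence there is a $k$ such that the sentence does not distinguish finite structures on which Duplicator wins the $k$-pebble game \cite{EF99}.
\end{itemize}

We shall let variables range over the domain atoms of a finite list of predicates. This abbreviates a finite case distinction over the predicate, together with a tuple of object variables.

\subsection{Iterated Inductive Definitions}

Fix $\D$ and $O$. Given a map $\ell$ from $\At$ to the ordinals and $X\subseteq\At$, write $X_\alpha=\{a\in X:\ell(a)=\alpha\}$ and $X_{<\alpha}=\{a\in X:\ell(a)<\alpha\}$. The following is the notion of \cite{DV14,DBV17}, with their induction order replaced by its rank function.

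\begin{definition}[iterated inductive definition]
The map $\ell$ is a \emph{level mapping} if, for all $\alpha$ and all $X,Y\subseteq\At$,
\begin{equation}\label{eq:level}
X_{<\alpha}=Y_{<\alpha}\ \text{ and }\ X_\alpha\subseteq Y_\alpha
\quad\text{imply}\quad \G(X)_\alpha\subseteq\G(Y)_\alpha .
\end{equation}
If a level mapping exists, $\D$ is an \emph{iterated inductive definition} (IID) in $O$. Its \emph{defined set} $M$ is given by recursion: $M_\alpha$ is the least fixpoint of the monotone operator $\G_\alpha(W):=\G(M_{<\alpha}\cup W)_\alpha$ on the subsets of $\At_\alpha$.
\end{definition}

The level mapping need not be definable. By (\ref{eq:level}), $\G(X)_\alpha$ depends only on the levels up to $\alpha$, so $\G(M)=M$. Monotone induction is the case of one level. Induction over a well-founded order is the case in which $\G(X)_\alpha$ depends only on $X_{<\alpha}$.

Call $D\subseteq X$ \emph{unfounded in $X$} if $\G(X\setminus D)\cap D=\emptyset$. The next lemma is modelled on the description of stable models by unfounded sets \cite{LRS97}. It shows again that $M$ does not depend on $\ell$.

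\begin{lemma}\label{lem:unfounded}
The defined set of an IID is the only fixpoint of $\G$ in which no non-empty set is unfounded.
\end{lemma}

\begin{proof}
Suppose that $D\ne\emptyset$ is unfounded in $M$, and let $\alpha$ be the least level that meets $D$. Then $\G_\alpha(M_\alpha\setminus D)=\G(M\setminus D)_\alpha$. This set is included in $M_\alpha$ and is disjoint from $D$. So $M_\alpha\setminus D$ is a pre-fixpoint of $\G_\alpha$ strictly below its least fixpoint, which is impossible.

Let $X\ne M$ be a fixpoint, and let $\alpha$ be the least level on which the two differ. Then $X_\alpha$ is a fixpoint of $\G_\alpha$, so it properly includes $M_\alpha$. Put $D=X_\alpha\setminus M_\alpha$. Then $\G(X\setminus D)_\alpha=M_\alpha$, so $D$ is unfounded in $X$.
\end{proof}

\begin{definition}[expressing an IID]
Let $\D$ be an IID in $O$. A definition $\Sigma$ \emph{expresses $\D$ in $O$} if it is total in $O$, its defined predicates include those of $\D$, and $O^\Sigma$ interprets the latter by the defined set of $\D$.
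\end{definition}

Thus auxiliary predicates are allowed, but they must themselves be defined. The question concerns the definition construct. With second-order quantifiers, Lemma~\ref{lem:unfounded} would already give a description of $M$.

\section{Halting Inductions}\label{sec:halting}

Let $\bar Z$ be a finite list of predicates that includes a propositional symbol $\Halt$, and let $B$ be the set of their domain atoms. Let $\Lambda$ be a positive definition in which the predicates $\bar Z$ are open. They may occur with either sign. Assume that for each $Z$ in $\bar Z$, the defined predicates of $\Lambda$ include one called $Z^\out$, of the same arity. For $y=Z[\bar a]$, write $y^\out$ for $Z^\out[\bar a]$. For $X\subseteq B$, let $\Lambda(X)$ be the least fixpoint of $\Lambda$ when $\bar Z$ is interpreted by $X$.

\begin{definition}[halting induction]
The \emph{coinductive operator} given by $\Lambda$ is
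\[
\Phi(X):=\{y\in B: y^\out\notin\Lambda(X)\}.
\]
Its \emph{stages} are $E^0=\emptyset$ and $E^{\xi+1}=E^\xi\cup\Phi(E^\xi)$, with unions at limits. It \emph{halts} in a context if $\Halt\in\Phi(E^\xi)$ for some $\xi$. Its \emph{result} is $E^\xi$ for the least such $\xi$.
\end{definition}

The operator $\Phi$ need not be monotone. Every first-order operator is coinductive, with a non-recursive $\Lambda$.

\begin{theorem}[simulation]\label{thm:simulation}
From $\Lambda$ one can compute a definition $\Sigma$ with the following property. In every context in which $\Phi$ halts, $\Sigma$ is total, and its model interprets $\bar Z$ by the result of $\Phi$.
\end{theorem}

One consequence concerns inflationary induction, which was set aside in \cite{DT} as a different principle.

\begin{corollary}
For every definition $\D$ there is a definition, with auxiliary predicates, that is total in all contexts and defines the inflationary fixpoint of $\G$. It expresses $\D$ in every context in which $\G$ is monotone.
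\end{corollary}

\begin{proof}
Let $\Phi$ apply $\G$ to the current set $X\subseteq\At$, and derive $\Halt$ when $\G(X)\subseteq X$.
\end{proof}

There is no conflict with Schlipf's $\Pi^1_1$ bound for the well-founded semantics \cite{Sch95}, which concerns logic programs and not rules with arbitrary first-order bodies.

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
First replace $\Phi$ by the operator that maps $X$ to $B$ if $\Halt\in X$, and to $X\cup\Phi(X)$ otherwise. It is coinductive, because the new out-predicates can be defined by $y^\out\land\neg y\land\neg\Halt$, and it has the same result. Fix a context in which it halts. Every $y\in B$ now has a \emph{stage} $|y|$, the least $\xi$ with $y\in E^{\xi+1}$. We have $E^\xi=\{y:|y|<\xi\}$ and
\begin{equation}\label{eq:out}
y^\out\in\Lambda(E^\xi)\quad\text{iff}\quad \xi<|y|.
\end{equation}

The definition $\Sigma$ has a binary relation $\prec$ on $B$. For each defined predicate $Y$ of $\Lambda$, it has a copy $Y_{x,y}$ with two extra arguments $x,y\in B$. Its rules are the following.
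\begin{itemize}
\item For each rule $Y(\bar t)\rul\varphi$ of $\Lambda$, the rule $Y_{x,y}(\bar t)\rul\varphi_{x,y}$. To obtain $\varphi_{x,y}$, replace every defined predicate of $\Lambda$ by its copy. Replace every \emph{positive} occurrence of an atomic formula $z$ over $\bar Z$ by $z\prec y$, and every \emph{negative} occurrence by $z\prec x$.
\item The rule $(x\prec y)\rul (y^\out)_{x,y}$.
\item The rule $x\rul(x\prec\Halt)$, which defines $\bar Z$.
\end{itemize}
Let $(I,J)$ be the well-founded pair of $\Sigma$. For a set $K$ of atoms, put $R_K(w)=\{z:(z\prec w)\in K\}$. We prove by induction on $\xi$:
\begin{itemize}
\item[(i)] if $|y|=\xi\le|x|$, then $(x\prec y)\notin J$;
\item[(ii)] if $|x|=\xi<|y|$, then $(x\prec y)\in I$.
\end{itemize}
Statement (ii) for the ordinals below $\xi$ gives
\begin{equation}\label{eq:rows}
E^\xi\subseteq R_I(w)\quad\text{whenever }|w|\ge\xi .
\end{equation}

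(i) Fix $y$ with $|y|=\xi$. Let $S$ consist, for all $x$ with $|x|\ge\xi$, of the atom $x\prec y$ and of all atoms $Y_{x,y}[\bar a]$ with $Y[\bar a]\notin\Lambda(E^\xi)$. We claim that $\TP(J\setminus S,I)$ is disjoint from $S$.

Take $Y_{x,y}[\bar a]\in S$. Each of its bodies, evaluated in $(J\setminus S,I)$, is a body for $Y[\bar a]$ in $\Lambda$, read as follows. The defined predicates are read in a subset of $\Lambda(E^\xi)$. The positive occurrences of $\bar Z$ are read in $R_{J\setminus S}(y)\subseteq E^\xi$. The negative occurrences are read in $R_I(x)\supseteq E^\xi$, by (\ref{eq:rows}). If the body were true, it would remain true with $\Lambda(E^\xi)$ and $E^\xi$ in place of these sets. That would give $Y[\bar a]\in\Lambda(E^\xi)$, a contradiction. Next take $(x\prec y)\in S$. Its body is $(y^\out)_{x,y}$, which belongs to $S$ by (\ref{eq:out}) and so is false in $J\setminus S$. This proves the claim.

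Since also $\TP(J\setminus S,I)\subseteq\TP(J,I)=J$, the set $J\setminus S$ is a pre-fixpoint of $\TP(\cdot,I)$. But $J$ is the least one. Hence $J\cap S=\emptyset$, and (i) follows.

(ii) Let $|x|=\xi<|y|$. By (i) we have $R_J(x)\subseteq E^\xi$, and by (\ref{eq:rows}) we have $E^\xi\subseteq R_I(y)$. Since $I=\TP(I,J)$, the set $\{Y[\bar a]:Y_{x,y}[\bar a]\in I\}$ is closed under the rules of $\Lambda$ with $\bar Z$ interpreted by $E^\xi$. So it includes $\Lambda(E^\xi)$, and by (\ref{eq:out}) it contains $y^\out$. Therefore $(x\prec y)\in I$.

As $I\subseteq J$, statements (i) and (ii) show that both $I$ and $J$ interpret $x\prec y$ as $|x|<|y|$. No other defined predicate occurs negatively in $\Sigma$. Hence $J=\ST(I)=\ST(J)=I$, and $\Sigma$ is total. Its last rule defines $\{x:|x|<|\Halt|\}$, which is the result.
\end{proof}

\section{Translation}\label{sec:translation}

A context \emph{has lists} if it interprets a constant $\nil$ and an injective binary function $\cons$ whose range omits $\nil$. For example, the natural numbers have lists, with $\nil=0$ and $\cons(a,b)=2^a(2b+1)$.

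\begin{theorem}[translation]\label{thm:translation}
From any definition $\D$ one can compute a definition $\D^*$, whose open symbols are those of $\D$ together with $\nil$ and $\cons$, such that the following hold.
\begin{itemize}
\item[(a)] $\D^*$ expresses $\D$ in every countable context with lists in which $\D$ is an IID.
\item[(b)] Let $T$ be a countable FO(ID)-theory or FO(LFP)-theory. If every model of $T$ is a context with lists in which $\D$ is an IID, then $\D^*$ expresses $\D$ in every model of $T$.
\end{itemize}
\end{theorem}

One definition $\D^*$ serves all these contexts, although their level mappings may be unrelated. We prove the theorem in a form that also applies to some particular uncountable structures.

\subsection{Codings}

\begin{definition}[$\omega$-coding]
Suppose that a context interprets the graph of an injective pairing function $\pair{a,b}$, a set $N$ with an order $<$ of type $\omega$, and a binary relation $\eps$. Say that $s$ \emph{codes} the set $\{a:a\eps s\}$, and call a set \emph{small} if some element codes it. These relations form an \emph{$\omega$-coding} if:
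\begin{itemize}
\item[(C1)] there is a chain $\emptyset=A_0\subseteq A_1\subseteq\cdots$ with union $A$ such that the small sets are exactly the subsets of the sets $A_n$;
\item[(C2)] the set $\{\pair{a,f(a)}:a\in D\}$ is small whenever $D$ is small and $f:D\to N$.
\end{itemize}
\end{definition}

The chain need not be definable. The next lemma is a version of the theorem that $\Pi^1_1$ relations are inductive, proved for countable acceptable structures in \cite[Chapter~8]{Mos74} and for $V_\lambda$ with $\lambda$ of cofinality $\omega$ by Chang and Moschovakis \cite{CM70}. We give a proof because we need uniformity and the preservation of signs.

\begin{lemma}\label{lem:game}
Let $\chi(\bar x,\bar X,\bar R)$ be a first-order formula in which the predicates $\bar R$ occur only positively. One can compute a positive definition, with $\bar R$ open and occurring only positively, that defines among others a predicate $G$ with the following property. In every context with an $\omega$-coding and for every value of $\bar R$, the atom $G[\bar a]$ is true iff $\forall\bar X\,\chi(\bar a,\bar X,\bar R)$.
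\end{lemma}

\begin{proof}
We suppress the parameters $\bar x$. Put $\neg\chi$ in negation normal form, and introduce for each subformula a new predicate that implies its one-step unfolding. This shows that $\exists\bar X\,\neg\chi$ is equivalent to a formula $\exists\bar X'\,\forall\bar u\,\exists\bar v\,\theta$, where $\theta$ is a disjunction of conjunctions of literals and $\bar R$ occurs only negatively.

Using the pairing function, let the elements $u$ range definably over all tuples $\bar u$, and let the elements $v$ range definably over all triples consisting of a disjunct of $\theta$ and values for $\bar u$ and $\bar v$. So each $v$ names an instance of a disjunct. Let $\Fits(u,v)$ say that this instance is for the tuple named by $u$, and that its literals not involving $\bar X'$ are true. Let $\Clash(v,v')$ say that some domain atom of $\bar X'$ is asserted in the instance $v$ and denied in the instance $v'$. Both formulas are first-order. The predicates $\bar R$ occur only in $\Fits$, and only negatively.

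Call $W\subseteq A$ a \emph{witness} if no $v,v'\in W$ clash and every $u$ has some $v\in W$ with $\Fits(u,v)$. Then $\exists\bar X\,\neg\chi$ holds iff there is a witness.

In the following rules, $n$ and $m$ range over $N$, and inclusion refers to the coded sets. The element $p$ codes part of a witness. A pair $\pair{u,m}$ in $d$ is a promise to serve $u$ by round $m$.
\[
\begin{array}{l}
\Lost(n,p,d)\rul\exists v\eps p\ \exists v'\eps p\ \Clash(v,v'),\\[2pt]
\Lost(n,p,d)\rul\exists u\,\exists m\le n\,
 \big(\pair{u,m}\eps d\land\forall v\eps p\ \neg\Fits(u,v)\big),\\[2pt]
\Lost(n,p,d)\rul\exists s\,\forall p'\supseteq p\ \forall d'\supseteq d\\
\qquad\qquad\qquad\qquad
 \big((\forall u\eps s\ \exists m\ \pair{u,m}\eps d')\to\Lost(n+1,p',d')\big),\\[2pt]
G\rul\exists e\,\big(e\text{ codes }\emptyset\land\Lost(0,e,e)\big).
\end{array}
\]
They are positive in $\Lost$ and in $\bar R$.

Suppose that $G$ is false, and let $p_0=d_0$ code $\emptyset$. Given a triple $(n,p_n,d_n)$ that is not lost, apply the third rule with $s$ coding $A_n$. We obtain $p_{n+1}\supseteq p_n$ and $d_{n+1}\supseteq d_n$ such that $(n+1,p_{n+1},d_{n+1})$ is not lost and $d_{n+1}$ has a promise for every $u\in A_n$. Let $W$ be the union of the sets coded by the $p_n$. By the first rule, $W$ has no clash. Every $u$ receives a promise, and by the second rule the promise is kept. So $W$ is a witness.

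Conversely, let $W$ be a witness. Let $f(u)$ be the least $m$ such that $\Fits(u,v)$ for some $v\in W\cap A_m$. Call $(n,p,d)$ \emph{good} if, for some $k\ge n$, the element $p$ codes $W\cap A_k$ and $d$ codes $\{\pair{u,f(u)}:u\in A_k\}$. A good triple satisfies neither of the first two bodies. Given $s$, choose $k'>k$ such that $A_{k'}$ includes the set coded by $s$. By (C1) and (C2), $k'$ yields a good triple $(n+1,p',d')$ with $p'\supseteq p$, $d'\supseteq d$ and a promise for every $u\eps s$. Hence the triples that are not good are closed under the rules, and no good triple is lost. If $e$ codes $\emptyset$, then $(0,e,e)$ is good. So $G$ is false.
\end{proof}

\subsection{Induction with Certificates}

\begin{theorem}[coded translation]\label{thm:coded}
From $\D$ one can compute a definition $\D^{\rm c}$ that expresses $\D$ in every context with an $\omega$-coding in which $\D$ is an IID.
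\end{theorem}

We first describe the halting induction from which $\D^{\rm c}$ is obtained. Let $L$ and $F$ be two copies of the defined predicates of $\D$, regarded as subsets of $\At$. They hold the atoms known to be true and known to be false. Put $U=\At\setminus F$. An atom $a$ is \emph{monotone on $[L,U]$} if
\begin{equation}\label{eq:mon}
\forall X\,\forall Y\,\big(L\subseteq X\subseteq Y\subseteq U\land a\in\G(X)\ \to\ a\in\G(Y)\big).
\end{equation}
Both $L$ and $F$ occur only positively in this formula. Lemma~\ref{lem:game} gives a positive definition $\Pi$ of the set of these atoms, in which $L$ and $F$ occur only positively. Write $\Pi(L,F)$ for its least fixpoint. It increases with $L$ and $F$.

A state of the induction consists of $L$, $F$, a set $K$ of defined atoms of $\Pi$, and $\Halt$. The set of \emph{certified} atoms is $C=\{a:G[a]\in K\}$. The operator $\Phi$ does the following.
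\begin{enumerate}
\item It applies the rules of $\Pi$ once to $K$, with the current $L$ and $F$.
\item It puts $a$ into $L$ if $a\in C\cap\G(L)$.
\item It puts $a$ into $F$ if there is a set $S$ with $a\in S\subseteq C\setminus L$ and $\G(U\setminus S)\cap S=\emptyset$.
\item It derives $\Halt$ if $L\cup F=\At$.
\end{enumerate}
Steps 1, 2 and 4 are first-order. The negation of the condition in step 3 is universal second-order. Lemma~\ref{lem:game}, with the state counted as part of the context, turns it into a positive definition. So $\Phi$ is a coinductive operator, given by one $\Lambda$ for all contexts with an $\omega$-coding. Unfolding (\ref{eq:mon}) into single steps is the device behind Spector's theorem on monotone $\Pi^1_1$ inductions \cite{Spe61}. Here it is interleaved with steps that are not monotone.

\begin{example}
For $\D_0$ from the introduction, only $P$ is monotone on the initial interval. When it has been certified, step 2 puts it into $L$. Now $Q$ is monotone on $[\{P\},\{P,Q\}]$. When $Q$ has been certified, step 3 puts it into $F$, and the induction halts with $L=\{P\}$.
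\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:coded}]
Fix a context with an $\omega$-coding and a level mapping, and let $M$ be the defined set. We first show that every stage of $\Phi$ satisfies
\begin{equation}\label{eq:inv}
L\subseteq M\subseteq U\qquad\text{and}\qquad K\subseteq\Pi(L,F).
\end{equation}
This holds at the start. Because $\Pi(L,F)$ increases with $L$ and $F$, it is preserved at limits, and its second part is preserved at successors. It remains to check steps 2 and 3 in a state that satisfies (\ref{eq:inv}). In such a state every certified atom is monotone on $[L,U]$.

If $a\in C\cap\G(L)$, then $a\in\G(M)=M$. So step 2 is sound. Let $S$ be as in step 3. We have
\[
L\subseteq M\setminus S\subseteq U\setminus S\subseteq U .
\]
The atoms of $S$ are certified and lie outside $\G(U\setminus S)$, so they lie outside $\G(M\setminus S)$. Thus $M\cap S$ is unfounded in $M$, and it is empty by Lemma~\ref{lem:unfounded}. So step 3 is sound, and (\ref{eq:inv}) is proved.

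Now consider a stage at which $\Phi$ adds nothing. By step 1 and (\ref{eq:inv}), $K=\Pi(L,F)$. So every atom that is monotone on $[L,U]$ is certified. Suppose that $L\ne U$, and let $\alpha$ be the least level that meets $U\setminus L$. Every set between $L$ and $U$ agrees with $M$ below $\alpha$. By (\ref{eq:level}), all atoms of level $\alpha$ are therefore certified.

Since step 2 adds nothing, $\G_\alpha(L_\alpha)=\G(L)_\alpha\subseteq L_\alpha$. Hence $M_\alpha\subseteq L_\alpha$, and so $L_\alpha=M_\alpha$. Let $S=(U\setminus L)_\alpha$. The set $U\setminus S$ agrees with $M$ on all levels up to and including $\alpha$. Thus $\G(U\setminus S)_\alpha=M_\alpha$, which is disjoint from $S$. Step 3 then puts the non-empty set $S\subseteq U$ into $F$, a contradiction.

So $L=U$ at this stage, and $\Phi$ halts. At the first stage at which $\Halt$ is derived we have $L\cup F=\At$, and hence $L=M$ by (\ref{eq:inv}). Let $\D^{\rm c}$ be the definition given by Theorem~\ref{thm:simulation}, with $L$ renamed to the defined predicates of $\D$.
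\end{proof}

\subsection{Lists and Theories}

\begin{proof}[Proof of Theorem~\ref{thm:translation}]
(a) Let $\Theta$ be the following positive definition of new predicates:
\[
\defin{
\mathit{List}(\nil)\rul\mathbf{t},\qquad \mathit{List}(\cons(a,s))\rul\mathit{List}(s),\\
a\eps\cons(b,s)\rul\mathit{List}(s)\land(a=b\lor a\eps s),\\
N(\nil)\rul\mathbf{t},\qquad N(\cons(\nil,n))\rul N(n),\\
m<\cons(\nil,n)\rul N(n)\land(m=n\lor m<n)}.
\]
Take $\cons$ as the pairing function. If $O$ has lists, then the small sets of $O^\Theta$ are exactly the finite sets. If $O$ is also countable, this is an $\omega$-coding. Put $\D^*=\Theta\cup\D^{\rm c}$, and apply Theorem~\ref{thm:coded} and Proposition~\ref{prop:stack}.

(b) Suppose that $\D^*$ does not express $\D$ in some model $O$ of $T$. Let $X$ be the restriction to $\At$ of the first component of the well-founded pair of $\D^*$. By Lemma~\ref{lem:unfounded}, there is a set $D\subseteq\At$ such that
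\begin{quote}
$\D^*$ is not total, or $\G(X)\ne X$, or $D$ is a non-empty unfounded subset of $X$.
\end{quote}
By (F1), this is an FO(LFP)-sentence about $(O,D)$. By (F2), it holds in an expansion of some countable model of $T$. That model has lists, and $\D$ is an IID in it. This contradicts (a) and Lemma~\ref{lem:unfounded}.
\end{proof}

\section{Limits of the Translation}\label{sec:limits}

\subsection{Implicit Definitions}

All our negative results have one source: a level mapping can hold the solution of a first-order condition. A \emph{solution} of a sentence $\psi(P)$ in $O$ is a value of $P$ that makes it true.

\begin{lemma}\label{lem:implicit}
Suppose that the first-order sentence $\psi(P)$ has at most one solution in $O$. Then
\[
\D_\psi:=\{\,P(\bar x)\rul P(\bar x)\lor\neg\psi(P)\,\}
\]
is an IID in $O$ with at most two levels. Its defined set is the solution if there is one, and $\At$ otherwise.
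\end{lemma}

\begin{proof}
If there is no solution, then $\G$ is constantly $\At$. Let $H$ be the solution. Then $\G(H)=H$, and $\G(X)=\At$ for all $X\ne H$. Give level 0 to the atoms of $H$ and level 1 to the others. The atoms of level 0 belong to every $\G(X)$. Suppose that $X_0=Y_0$ and $X_1\subseteq Y_1$. Either $\G(Y)=\At$, or $Y=H$ and then also $X=H$. So (\ref{eq:level}) holds. Finally, $M_0=H$, and $M_1=\emptyset$ because $\G(H)=H$.
\end{proof}

The same proof applies to several predicates, with one rule for each. The definition $\D_0$ is the case $\psi=P\land\neg Q$.

\begin{example}
Under $\diamondsuit$, there is a Suslin tree such that forcing with it adds exactly one cofinal branch \cite{FH09}. Take as context this tree, with its order and the relation of having equal height. Let $\psi(P)$ say that $P$ is a chain with an element of every height. There is no solution in the ground model, and there is exactly one in the extension. So the same rule is an IID in the same structure in both universes, and it defines different sets in them. The well-founded pair of any definition, on the other hand, is unchanged by forcing.
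\end{example}

\subsection{The Cumulative Hierarchy}

\begin{theorem}[dichotomy]\label{thm:dichotomy}
Let $\lambda$ be an infinite ordinal.
\begin{itemize}
\item[(a)] If $\lambda$ is a limit ordinal of cofinality $\omega$, then every IID in $(V_\lambda,\in)$, or in an expansion of it, is expressed there by a definition.
\item[(b)] Otherwise, some one-rule definition is an IID with two levels in $(V_\lambda,\in)$, and its defined set is not FO(LFP)-definable there, even with parameters. Hence no definition expresses it there.
\end{itemize}
\end{theorem}

In case (b), the structure has the following standard features. It has a definable pairing function, Quine's pair, which does not raise infinite ranks. Arithmetic on $\omega$ is definable. Every sequence $(a_n)_{n<\omega}$ of elements is coded by an element, with first-order decoding. Indeed, if $\lambda$ has uncountable cofinality, the sequence is itself an element, and if $\lambda$ is a successor, we can use $\{\pair{n,x}:x\in a_n\}$. Consequently, the well-foundedness of a given relation on tuples is a first-order property of that relation.

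The following lemma transfers to this setting an argument of Kolaitis for finite structures \cite{Kol90}. Let $\lambda$ be as in case (b).

\begin{lemma}\label{lem:cert}
From an FO(LFP)-formula $\varphi(\bar x)$ over $\in$ and predicates $\bar R$, one can compute a first-order sentence $\psi_\varphi(\bar R,\bar C)$ with the following property. For every value of $\bar R$ in $V_\lambda$, exactly one value of $\bar C$ satisfies $\psi_\varphi$, and its first component is the relation defined by $\varphi$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. For atoms, connectives and quantifiers, add a new predicate and define it explicitly from those of the immediate subformulas.

Consider the least fixpoint of the monotone operator $\Psi$ given by a formula $\varphi'(y,Y)$. Here $y$ is a tuple. Any further free variables are carried as extra arguments of all new predicates. Call $\prec$ a \emph{ranking} if there is an ordinal-valued function $\rho$ on tuples such that $x\prec y$ iff $\rho(x)<\rho(y)$. Equivalently, $\prec$ is a well-founded strict weak order, which is a first-order property here. Put $Y_y=\{x:x\prec y\}$ and $Y_y^+=\{x:y\not\prec x\}$. Require of a ranking that, for every $y$,
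\begin{equation}\label{eq:rank}
\Psi(Y_y)=Y_y^+,\quad\text{or else}\quad \Psi(Y_y)=Y_y\text{ and $Y_y^+$ contains all tuples.}
\end{equation}
The ranking by the stages of $\Psi$, with the tuples outside the least fixpoint in a last class, satisfies (\ref{eq:rank}). It is the only one. Indeed, in any such ranking, every class other than a last one satisfies the first alternative. By induction, if $y$ is in the $\xi$-th class, then $Y_y$ is the set of tuples derived before step $\xi$, and (\ref{eq:rank}) then determines the class of $y$.

Take as new predicates $\prec$ and a copy of the predicates $\bar C$ of $\psi_{\varphi'}$ with an extra argument $y$. Require for every $y$ that this copy satisfies $\psi_{\varphi'}$ with $Y_y$ in place of $Y$. Given $\prec$, this determines the copy and supplies $\Psi(Y_y)$, so (\ref{eq:rank}) becomes first-order. The least fixpoint is $\bigcup_y\Psi(Y_y)$, and so the relation defined by $\varphi$ can now be defined explicitly.
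\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(a) Kuratowski pairs, $\omega$ and $\in$ form a first-order definable $\omega$-coding. For (C1), use the sets $V_{\lambda_n}$ along a cofinal sequence with $\lambda_0=0$. For (C2), the graph of a function from an element of $V_\lambda$ to $\omega$ belongs to $V_\lambda$. Substitute the defining formulas in $\D^{\rm c}$, and apply Theorem~\ref{thm:coded}.

(b) Enumerate effectively the FO(LFP)-formulas $\varphi_n(x,z)$ over $\in$. Apply Lemma~\ref{lem:cert}, and merge the predicates $\bar C$ into one unary predicate of tagged tuples. This gives a computable sequence of first-order sentences $\psi_n$, each with a unique solution $C_n\subseteq V_\lambda$, such that
\[
\varphi_n(a,b)\quad\text{iff}\quad\pair{0,\pair{a,b}}\in C_n .
\]
Let $\psi(C,\mathit{Sat})$ be a first-order sentence stating the following:
\begin{itemize}
\item $C$ consists of pairs $\pair{n,c}$ with $n\in\omega$;
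\item $\mathit{Sat}$ consists of codes of first-order formulas over $\{\in,C\}$ with assignments, and it obeys Tarski's clauses;
\item for every $n$, according to $\mathit{Sat}$, the sentence $\psi_n$ holds of $\{c:\pair{n,c}\in C\}$.
\end{itemize}
Tarski's clauses force $\mathit{Sat}$ to be the satisfaction relation of $(V_\lambda,\in,C)$. Hence $\psi$ has exactly one solution, and the sections of its component $C$ are the sets $C_n$. Merge the two predicates into one. By Lemma~\ref{lem:implicit}, the solution is the defined set of a one-rule IID with two levels.

Suppose that it were FO(LFP)-definable with parameters. Then so would be the set $\{\pair{n,b}:\neg\varphi_n(\pair{n,b},b)\}$. After pairing the parameters, this set is defined by some $\varphi_m(x,c)$. Taking $x=\pair{m,c}$ gives a contradiction. The last assertion of (b) follows from (F1).
\end{proof}

Lists are definable in $V_{\omega+1}$, so countability cannot be dropped from Theorem~\ref{thm:translation}(a).

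\subsection{Finite Structures}

The next theorem shows that lists cannot be dropped from either part of Theorem~\ref{thm:translation}.

\begin{theorem}[finite separation]\label{thm:finite}
There is a definition that is an IID with at most two levels in every context, finite or infinite, and whose defined set is not given by any one FO(LFP)-formula in all finite contexts. Hence no definition expresses it in all finite contexts.
\end{theorem}

We use the multipedes of Gurevich and Shelah \cite{GS96}. That implicit definitions go beyond fixpoint logic on finite structures is a theorem of Dawar, Hella and Kolaitis \cite{DHK95}. The equation systems underlying multipedes are usually obtained at random \cite{GS96,DK19}. To keep the proof self-contained, we construct them greedily.

\begin{lemma}\label{lem:triples}
For every $r$ there are a finite non-empty set $V$ and a family $E$ of three-element subsets of $V$ such that:
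\begin{itemize}
\item[(a)] every non-empty subset of $V$ meets some triple in an odd number of elements;
\item[(b)] no cycle of the incidence graph passes through at most $r$ triples.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V=\{v_1,\dots,v_n\}$ with $n>6\cdot11^r$. We choose triples $e_i=\{v_i,u_i,w_i\}$ in turn and maintain three conditions. Condition (b) holds. The incidence matrix of $e_1,\dots,e_i$ on $v_1,\dots,v_i$ is non-singular over $\mathbb F_2$. No element is used more than four times as some $u_j$ or $w_j$.

Before step $i$, exactly one non-empty set $X\subseteq\{v_1,\dots,v_i\}$ meets all earlier triples evenly, and it contains $v_i$. At least $n/2$ elements have been used fewer than four times. Call two elements adjacent if they share a triple. Each element has at most ten neighbours, so a ball of radius $r$ has at most $11^r$ elements. We can therefore find three elements, each used fewer than four times, at distance more than $r$ from $v_i$ and from one another.

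Two of them are both inside $X$ or both outside $X$. Take these as $u_i$ and $w_i$. Then $e_i$ creates no short cycle. It meets $X$ oddly, so the matrix stays non-singular. For $i=n$, non-singularity is (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{The definition.} The open symbols are binary relations $\le$, $\mathit{Foot}$ and $\mathit{In}$, ternary relations $E$ and $\mathit{Pos}$, and a constant $c$. Let $\chi$ be a first-order sentence stating the following.
\begin{enumerate}
\item The relation $\le$ is a discrete linear order, with endpoints $\min$ and $\max$, on a non-empty set $V$.
\item $\mathit{Foot}$ gives every $v\in V$ exactly two \emph{feet}, and different elements have different feet.
\item $E$ consists of triples of distinct elements of $V$. On the feet of such a triple, $\mathit{Pos}$ changes its truth value whenever one foot is exchanged for the other foot of the same element.
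\item The sets $\{v\in V:\mathit{In}(v,s)\}$ include $\emptyset$ and are closed under adding an element of $V$. Each non-empty one meets some triple of $E$ oddly.
\end{enumerate}
Let $\psi(P)$ say that $P$ consists of exactly one foot of each $v\in V$, that $\mathit{Pos}$ holds of the chosen feet of every triple of $E$, and that $P(c)$.

If $\chi$ holds and $V$ is finite, then $\psi$ has at most one solution. Indeed, two solutions would differ on a non-empty subset of $V$. By 4, this subset meets some triple oddly, and by 3, one of the two solutions would violate $\mathit{Pos}$.

We modify $\D_\psi$ by sending its recursion along the order. Write $Y^{\max}$ for $\{x:Y(\max,x)\}$, and let
\[
\D:=\defin{
Y(i,x)\rul\chi\land i=\min\land\big(Y(\max,x)\lor\neg\psi(Y^{\max})\big),\\
Y(j,x)\rul\chi\land\exists i\,\big(j\text{ is the successor of }i\land Y(i,x)\big)}.
\]
If $\chi$ fails, then $\G$ is constant. Suppose that $\chi$ holds and $V$ is infinite. Give level 0 to the atoms $Y[i,a]$ with $i$ finitely many steps below $\max$, and level 1 to all others. The first rule has its heads on level 1 and reads only level 0. The second rule is positive, and for heads on level 0 it reads only level 0. So this is a level mapping.

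Suppose that $\chi$ holds and $V$ is finite. If $\psi$ has no solution, then $\G$ is monotone and $Y^{\max}=A$ in the defined set. If $H$ is the solution, give level 0 to the atoms $Y[i,a]$ with $a\in H$, and level 1 to the others. The body for $Y[\min,a]$ is always true when $a\in H$. When $a\notin H$, it is false exactly if $Y^{\max}=H$. As in Lemma~\ref{lem:implicit}, this is a level mapping, and $Y^{\max}=H$ in the defined set. Thus $\D$ is an IID with at most two levels in every context.

\emph{The structures.} Fix $k$, put $m=k+1$, and take $V$ and $E$ from Lemma~\ref{lem:triples} with $r=2m$. Order $V$, and list each triple increasingly. The domain is the disjoint union of $V$, $V\times\mathbb F_2$ and the power set of $V$. The feet of $v$ are $(v,0)$ and $(v,1)$, and $\mathit{In}$ is membership. The relation $\mathit{Pos}$ holds of feet of a triple of $E$ iff their second coordinates sum to 0. For $b\in\mathbb F_2$, let $O_b$ be this structure with $c=(v_1,b)$.

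Both structures satisfy $\chi$. By Lemma~\ref{lem:triples}(a), $\psi$ has the solution $V\times\{0\}$ in $O_0$ and no solution in $O_1$. So $\forall x\,Y(\max,x)$ holds of the defined set in $O_1$ and fails of it in $O_0$. By (F3), it suffices to show that Duplicator wins the $k$-pebble game on $O_0$ and $O_1$.

\emph{The game.} For $F\subseteq E$, let $\partial F$ be the set of elements that lie in an odd number of triples of $F$. If $0<|F|\le2m$, the incidence graph of $F$ is a forest in which every triple has degree three. It has at least $|F|+2$ leaves, so
\begin{equation}\label{eq:boundary}
|\partial F|\ge|F|+2 .
\end{equation}
For $D\subseteq V$ with $|D|\le m$, identify the subsets of $D$ with the vectors of $\mathbb F_2^D$, and put
\[
W_D=\{\partial F:|F|\le m,\ \partial F\subseteq D\}.
\]
This is a subspace. Indeed, the symmetric difference of two such families has at most $2m$ triples and has its boundary in $D$, so by (\ref{eq:boundary}) it has at most $m$ triples. Moreover, $W_D=W_{D'}\cap\mathbb F_2^D$ whenever $D\subseteq D'$ and $|D'|\le m$.

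Call $h:D\to\mathbb F_2$ \emph{admissible} if the corresponding linear functional vanishes on $W_D$. Restrictions of admissible maps are admissible. By the last equation and linear algebra, an admissible map on $D$ extends to one on $D'$. An admissible map sums to 0 on every triple contained in its domain. The map $v_1\mapsto1$ is admissible by (\ref{eq:boundary}).

Duplicator maintains an admissible $h$ with $h(v_1)=1$, defined on $v_1$ and on the elements that have a pebbled foot. She matches a foot $(v,a)$ with $(v,a+h(v))$, and every other element with itself. This is always a partial isomorphism, so she wins.
\end{proof}

\subsection{The Cost of Omitting the Levels}

Consider a propositional definition with $n$ defined atoms and no open symbols. If it is monotone, or a definition over a well-founded order, then its defined set is $\G^n(\emptyset)$, and the order need not be known. If it is an IID and a level mapping is given, then at most $2n$ evaluations of $\G$ suffice. The \emph{evaluation problem} is to compute the defined set when we are only promised that some level mapping exists.

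\begin{theorem}[complexity]\label{thm:complexity}
The following statements hold for the evaluation problem, and also for its restriction to two levels.
\begin{itemize}
\item[(a)] A deterministic algorithm that accesses the definition only by evaluating $\G$ needs at least $2^n-1$ evaluations in the worst case.
\item[(b)] There is a bounded-error randomised polynomial-time algorithm iff $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Run the algorithm on the operator that is constantly $\At$. If it does not evaluate $\G$ at some $H\ne\At$, it cannot distinguish this operator from the one in Lemma~\ref{lem:implicit} whose defined set is $H$.

(b) Applied to $\D_\psi$, such an algorithm finds the satisfying assignment of any propositional formula $\psi$ that has exactly one. By the theorem of Valiant and Vazirani \cite{VV86}, this implies $\mathrm{NP}=\mathrm{RP}$. Conversely, $\mathrm{NP}=\mathrm{RP}$ implies that the polynomial hierarchy is contained in BPP \cite{Zac88}. By Lemma~\ref{lem:unfounded}, an atom belongs to the defined set iff it belongs to some fixpoint in which no non-empty set is unfounded. This condition is in $\Sigma^p_2$.
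\end{proof}

\section{Conclusion}

We have tested the claim that ID-logic formalises iterated induction against the general, semantic form of that principle. In countable structures with lists the claim holds, up to a uniform translation with auxiliary predicates. It holds in all cardinalities for rule sets that are iterated inductive definitions throughout the models of a countable FO(ID)-theory with lists. In these settings, the second-order semantics of safe or ultimate induction are not needed to express the principle.

The claim fails over finite structures and over $V_{\omega+1}$, and two levels suffice for the failure. The reason is that a level mapping can carry the unique solution of a first-order condition. Every implicit definition is thereby an iterated inductive definition. Anyone who wants iterated induction to be a constructive principle in all structures must therefore ask for more than the existence of levels, for instance that they be definable, or visible in the syntax as in \cite{DT}.

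We leave open the exact class of queries that iterated inductive definitions define on finite structures, and whether the evaluation problem is NP-hard under deterministic reductions.

\end{document}
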